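\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Cno}{C_{\sf no}}
\newcommand{\Cpf}{C_{\sf pf}}
\newcommand{\tCno}{\tilde{C}_{\sf no}}
\newcommand{\tCpf}{\tilde{C}_{\sf pf}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}

\title{Two-way Interference Channels with\\ Finitely Many Stages of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the symmetric linear deterministic two-way interference channel (IC) when only $L$ stages of interaction are allowed. A stage is a forward block followed by a backward block, and groups of signal levels that do not interfere may be placed in different stages. For all channel parameters and all $L\geq 2$, we characterize the achievable pairs of forward and backward sum rates. The main step is a new outer bound that depends on $L$ and holds for arbitrary codes. On the four-message example of Suh, Wang and Tse, the largest total rate is exactly $4-\frac{2}{2L-1}$. Their two-stage rate of $3$ can therefore be raised to $\frac{10}{3}$ and no further, and no finite number of stages reaches the capacity $4$. We identify all channels of the model that need unboundedly many stages. For these we also find the exact tradeoff between total rate and mean decoding delay, which shows that their capacity requires unbounded delay.
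\end{abstract}

\section{Introduction}

Interaction has a cost that rates do not show. Each time a node waits to hear from the others before deciding what to send, a round trip is spent. The usual formulation of two-way communication, due to Shannon~\cite{Shannon}, lets the nodes adapt after every symbol and so does not count this cost.

The two-way interference channel (IC) is a good place to count it, because interaction is known to pay there. Suh, Wang and Tse~\cite{SWT} showed this for the Avestimehr-Diggavi-Tse (ADT) deterministic model~\cite{ADT}, using schemes with just two stages. In their four-message example, the forward IC has $(n,m)=(2,1)$ direct and cross levels and the backward IC has $(\tilde n,\tilde m)=(0,1)$. Their schemes raise the total rate of this channel from $2$ to $3$.

Suh, Cho and Tse~\cite{SCT} later characterized the forward and backward sum rates achievable with unlimited interaction. In the same example the total capacity is $4$: both directions attain their perfect-feedback capacities at once. Their scheme, called retrospective decoding, resolves the earliest transmissions last. It gives $4-\frac4L$ with an odd number $L$ of stages, and so reaches capacity only in the limit. Two questions remain. How far can the schemes of~\cite{SWT} be improved without more interaction? And is the unbounded number of stages in~\cite{SCT} a property of the scheme or of the channel?

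We answer both by finding the $L$-stage region of sum-rate pairs for every symmetric two-way ADT IC and every $L\geq2$. Our stages may schedule non-interfering groups of levels separately, a freedom that makes no difference in the example. The stage limit matters only when one IC is weak and the other is very strong, and there it adds two linear constraints. In the example the best total rate is $4-\frac{2}{2L-1}$, so every additional stage helps. The example is also essentially the only one of its kind. Finitely many stages reach capacity unless the channel consists of parallel copies of it and interference-free forward levels. However, no fixed number suffices for all the remaining channels, since for each $L\geq3$ some channel needs exactly $L$.

The same method applies to decoding delay, with no limit on adaptation. We obtain the least mean delay at every total rate for the channels that need unboundedly many stages. In the example it is asymptotic to $\frac{1}{4\delta}$ slots at a gap $\delta$ from capacity.

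The outer bound rests on one observation. Near capacity, the forward and backward gains from interaction must balance within \emph{every window of time}. But the backward gain in a window cannot come from forward blocks at its two ends, and vice versa. We can therefore shrink the window from both sides, switching direction at each step, until no gain is left.

{\bf Related Work:}
The closest work is~\cite{SCT}, whose converse does not depend on the number of stages. Our achievability builds on its two schemes, on those of~\cite{SWT}, and on the network decomposition of~\cite{SGG}. In particular, that two stages suffice when only one direction gains is essentially due to~\cite{SWT,SCT}. Retrospective decoding also appears in two-way function computation~\cite{ShinSuh}. Cheng and Devroye~\cite{CD} restrict adaptation differently, by forbidding it at two of the four nodes. The value of additional rounds has been studied in interactive source coding~\cite{MaIshwar} and in information complexity~\cite{BGPW}. From communication complexity we borrow the rectangle property of transcripts~\cite{KN}, and our shrinking argument is similar in spirit to round elimination~\cite{MNSW}.

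\section{Model}
\label{sec:model}

Throughout, $(k,l)$ is $(1,2)$ or $(2,1)$. User $k$ has a message $W_k$ for user $\tilde k$, who has a message $\tilde W_k$ for user $k$. The four messages are independent uniform bit strings. The forward IC has inputs $X_k\in\mathbb F_2^{\max(n,m)}$. User $\tilde k$ receives $Y_k$, the modulo-2 sum of the top $n$ bits of $X_k$ and the top $m$ bits of $X_l$, both aligned at the bottom level. We write $V_k$ for the top $m$ bits of $X_k$ and call its other bits \emph{private}. The backward IC is defined in the same way, with parameters $(\tilde n,\tilde m)$, input $\tilde X_k$ at user $\tilde k$ and output $\tilde Y_k$ at user $k$. Let $R=R_1+R_2$ and $\tilde R=\tilde R_1+\tilde R_2$.

The forward sum capacities with perfect feedback~\cite{SuhTse} and without feedback~\cite{EC,BT} are
\begin{align*}
\Cpf=\max(n,m)+(n-m)^+,\qquad \Cno=\min\{\Cpf,\ 2n,\ 2\max(n-m,m)\},
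\end{align*}
and $\tCpf,\tCno$ are defined likewise. When each input may depend on the outputs of all earlier slots, the capacity region $\mathcal C$ consists of the nonnegative pairs $(R,\tilde R)$ with~\cite[Theorem 1]{SCT}
\begin{align}
R&\leq \Cpf,\qquad \tilde R\leq\tCpf, \label{eq:C1}\\
R+\tilde R&\leq 2n+2\tilde n, \label{eq:C2}\\
R+\tilde R&\leq 2\max(n-m,m)+2\max(\tilde n-\tilde m,\tilde m). \label{eq:C3}
\end{align}

An IC is \emph{weak} if $3m<2n$, in which case $\Cno=2\max(n-m,m)$. It is \emph{very strong} if $m>2n$, in which case $\Cno=2n$. Otherwise $\Cno=\Cpf$. A two-way IC is \emph{mixed} if one direction is weak and the other is very strong. We then take the forward direction to be the weak one. This loses nothing, since no proof below depends on which direction transmits first. A mixed channel is \emph{critical} if
\begin{align*}
\tilde n=0\quad\text{and}\quad 1\leq \tilde m=m\leq n/2 .
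\end{align*}
The example of~\cite{SWT} is the smallest critical channel.

{\bf Stages:}
In one channel use, join each input level to the output levels that it reaches. We call the connected pieces of this graph \emph{components}. Different components do not interfere. An \emph{$L$-stage code} of length $N$ distributes the components of $N$ forward uses among blocks $1,3,\dots,2L-1$, and those of $N$ backward uses among blocks $2,4,\dots,2L$. The distribution is fixed in advance, and blocks may have any sizes. The input of a node in a block is a function of its message and of its outputs in earlier blocks. Each node decodes from its message and all its outputs. We let $\mathcal C_L$ be the closure of the pairs $(R,\tilde R)$ achievable with vanishing error probability as $N\to\infty$. It is convex and nondecreasing in $L$.

Unequal blocks cause no idle time, because copies of a code can be pipelined. Divide time into frames of $N$ slots, and let the $b$-th of $B$ copies send its $i$-th block in frame $b+i$. Distinct blocks occupy distinct components, so the copies do not collide, and at most $B+2L$ frames are used. As $B$ is arbitrary, $\mathcal C_L\subseteq\mathcal C$.

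\section{Main Results}

Write $p=R-\Cno$ and $q=\tilde R-\tCno$ for the gains from interaction. For a mixed channel, let
\begin{align*}
\sigma=2(\Cpf-R)+2(2m-n)^+,\qquad \tilde\sigma=2(\tCpf-\tilde R)+2\tilde n .
\end{align*}
Both are nonnegative on $\mathcal C$. By substitution, (\ref{eq:C2}) and (\ref{eq:C3}) are equivalent to
\begin{align}
\label{eq:bal}
-\sigma\leq p-q\leq\tilde\sigma .
\end{align}
With $\mu=\lfloor\frac{L-1}{2}\rfloor$ and $\nu=\lfloor\frac L2\rfloor$, the new constraints are
\begin{align}
\label{eq:new}
p\leq\mu\sigma+\nu\tilde\sigma,\qquad q\leq\nu\sigma+\mu\tilde\sigma .
\end{align}

\begin{theorem}[Achievability]
\label{thm:ach}
Let $(R,\tilde R)\in\mathcal C$ and $L\geq2$. If $p\leq0$ or $q\leq0$, then $(R,\tilde R)\in\mathcal C_2$. If the channel is mixed and (\ref{eq:new}) holds, then $(R,\tilde R)\in\mathcal C_L$. In both cases a rational pair is attained exactly by a zero-error linear code.
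\end{theorem}
\begin{IEEEproof}
The schemes are given in Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]
\label{thm:outer}
For a mixed channel, every pair in $\mathcal C_L$ satisfies (\ref{eq:new}).
\end{theorem}
\begin{IEEEproof}
This is shown in Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{theorem}[$L$-stage Capacity]
\label{thm:cap}
Let $L\geq2$. For a mixed channel, $\mathcal C_L$ is the set of pairs in $\mathcal C$ that satisfy (\ref{eq:new}). For every other channel, $\mathcal C_L=\mathcal C$.
\end{theorem}
\begin{IEEEproof}
The first statement combines Theorems~\ref{thm:ach} and~\ref{thm:outer}. For the second, suppose that some pair in $\mathcal C$ has $p>0$ and $q>0$. By (\ref{eq:C1}), each IC is weak or very strong. They are not both very strong by (\ref{eq:C2}), and not both weak by (\ref{eq:C3}), so the channel is mixed. For any other channel, Theorem~\ref{thm:ach} thus covers all of $\mathcal C$.
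\end{IEEEproof}

\begin{theorem}[Number of Stages]
\label{thm:stages}
\begin{enumerate}
\item For a critical channel and $L\geq2$, the largest value of $R+\tilde R$ on $\mathcal C_L$ is $2n-\frac{2m}{2L-1}$. On $\mathcal C$ it is $2n$.
\item For every other channel, $\mathcal C_L=\mathcal C$ for some finite $L$.
\item Let $j\geq1$, $(n,m)=(2j+2,j+1)$ and $(\tilde n,\tilde m)=(0,j)$. Then $\mathcal C_L=\mathcal C$ if and only if $L\geq j+2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Here $\sigma=2(m-p)$, $\tilde\sigma=2(m-q)$ and $R+\tilde R=2(n-m)+p+q$. The region $\mathcal C$ is the rectangle with corner $p=q=m$. Since $\mu+\nu=L-1$, adding the two inequalities in (\ref{eq:new}) gives $p+q\leq 2m-\frac{2m}{2L-1}$. The point $p=q=m-\frac{m}{2L-1}$ meets both with equality.

2) We may assume that the channel is mixed. If $\sigma=\tilde\sigma=0$ at some point of $\mathcal C$, then $2m\leq n$, $\tilde n=0$, $p=m$ and $q=\tilde m$. Then (\ref{eq:bal}) forces $m=\tilde m$, and the channel is critical. Otherwise $\sigma+\tilde\sigma$ is bounded away from zero on the compact set $\mathcal C$. Both right-hand sides in (\ref{eq:new}) are at least $\mu(\sigma+\tilde\sigma)$, so (\ref{eq:new}) holds on all of $\mathcal C$ for large $L$.

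3) The two maximal corners of $\mathcal C$ have $(p,q,\sigma,\tilde\sigma)=(j+1,j-1,0,2)$ and $(j,j,2,0)$. Both satisfy (\ref{eq:new}) exactly when $2\nu\geq j+1$ and $2\mu\geq j$, that is, when $L\geq j+2$.
\end{IEEEproof}

{\bf The Limit of Two Stages:}
For $(n,m)=(2,1)$ and $(\tilde n,\tilde m)=(0,1)$, Theorem~\ref{thm:cap} gives
\begin{align*}
\mathcal C_2=\{(R,\tilde R)\geq0:\ \tilde R\leq1,\ \ R+2\tilde R\leq4,\ \ 2R+\tilde R\leq6\}.
\end{align*}
The points $(0,1)$, $(2,1)$ and $(3,0)$ found in~\cite{SWT} are corners of this region. The only other nonzero corner is $(\frac83,\frac23)$. With $L=2,3,4,\dots$ stages the best total rate is $\frac{10}{3},\frac{18}{5},\frac{26}{7},\dots$, and the capacity point $(3,1)$ is never reached.

The channel $(n,m)=(4,2)$, $(\tilde n,\tilde m)=(1,3)$ behaves differently. Its corner $(6,3)$ is obtained in~\cite[Example 3]{SCT} through an unbounded number of stages. At this corner $(p,q,\sigma,\tilde\sigma)=(2,1,0,2)$, so three stages are necessary and sufficient.

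\section{Proof of Achievability}
\label{sec:ach}

The sets in Theorem~\ref{thm:ach} are unions of rational polygons, so it suffices to treat rational pairs. We choose $N$ to make all the counts below integers.

{\bf Review of Network Decomposition~\cite{SGG,SCT}:}
Grouping the levels by their residue modulo $|n-m|$ splits a weak IC into copies of $(1,0)$, $(2,1)$ and $(3,2)$. It splits a very strong IC into copies of $(0,1)$ and $(1,2)$. Each copy has two components, which are mirror images under the exchange of the two pairs. Table~\ref{tab:comp} lists them. Without interaction a component carries its \emph{base} number of bits, and these add up to $\Cno$ or $\tCno$ per use. In Type III every component carries its base, and in Types I and II every forward component does. We call the remaining bits \emph{extra}.

\begin{table}[h]
\caption{Components of a weak forward IC and a very strong backward IC. The count is per use and per value of $k$.}
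\label{tab:comp}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l|c|c}
Name & Inputs & Outputs & Count & Base\\ \hline
plain & $k$: $a$ & $\tilde k$: $a$ & $(n-2m)^+$ & 1\\
$\mathsf A_k$ & $k$: $a$;\ \ $l$: $b$ & $\tilde k$: $a\oplus b$;\ \ $\tilde l$: $b$ & $\Cpf-\Cno$ & 1\\
$\mathsf B_k$ & $k$: $a$;\ \ $l$: $b,b'$ & $\tilde k$: $a\oplus b$;\ \ $\tilde l$: $b,\ b'\oplus a$ & $(2m-n)^+$ & 2\\ \hline
$\tilde{\mathsf A}_k$ & $\tilde k$: $a$ & $l$: $a$ & $\tCpf-\tCno$ & 0\\
$\tilde{\mathsf B}_k$ & $\tilde k$: $a$;\ \ $\tilde l$: $b$ & $l$: $a$;\ \ $k$: $a\oplus b$ & $\tilde n$ & 1
\end{tabular}
\end{table}

If $p,q\leq0$, the nonfeedback codes of the Appendix suffice. Types I and II treat $p>0\geq q$, for a very strong and a weak forward IC respectively and an arbitrary backward IC. They occupy three consecutive blocks. They therefore fit into two stages also with the directions exchanged, which covers $q>0\geq p$. Type III treats $p,q>0$.

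Types I and II start from a zero-error linear nonfeedback code of rate $\tilde R$ for the backward IC. Over $N$ uses, write $\tilde Y_k=\bD\tilde X_k\oplus\bC\tilde X_l$, where $\bD$ and $\bC$ have ranks $N\tilde n$ and $N\tilde m$. The encoders $\bG_k$ and decoders $\bM_k$ satisfy $\bM_k\bD\bG_k=\mathbf I$ and $\bM_k\bC\bG_l=0$. By concatenating the code with its mirror image, we may assume that each user has rate $\tilde R/2$ and that $\bM_1\bC$ and $\bM_2\bC$ have the same rank. Let $h=Np/2$.

\subsection{Type I: One-sided Gain in a Very Strong IC}

Apart from the components that carry $\Cno$, the forward IC has $m-2n$ bit pipes per use from user $k$ to user $\tilde l$. By (\ref{eq:C1}) and (\ref{eq:C2}), $p\leq m-2n$ and $p\leq2\tilde n-\tilde R$.

In the first block, user $k$ sends a vector $a_k$ of $h$ extra bits to user $\tilde l$. The space $\operatorname{Im}\bD\cap\ker\bM_l$ has dimension at least $N(\tilde n-\tilde R/2)\geq h$. So there is a matrix $\bK_l$ with $h$ columns such that $\bD\bK_l$ is injective and $\bM_l\bD\bK_l=0$. In the second block, user $\tilde l$ sends $\bG_l\tilde W_l\oplus\bK_la_k$. After removing its own $a_l$, user $l$ holds
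\begin{align*}
\bD\bG_l\tilde W_l\oplus\bD\bK_la_k\oplus\bC\bG_k\tilde W_k .
\end{align*}
It decodes $\tilde W_l$ with $\bM_l$, removes it, and applies a left inverse of $\bD\bK_l$. The result is $a_k$ plus a function of $\tilde W_k$. In the third block it passes these $h$ bits to user $\tilde k$, who recovers $a_k$. The pipes leaving each user carry $2h\leq N(m-2n)$ bits in all.

\subsection{Type II: One-sided Gain in a Weak IC}

In the first block, on $h$ copies of $\mathsf A_k$, users $k$ and $l$ send fresh vectors $a_k$ and $b_l$. User $\tilde k$ thus receives $b_k$ and $a_k\oplus b_l$. The third block will use another $h$ copies of each $\mathsf A_k$ to deliver $a_1,a_2$ together with fresh vectors $c_1,c_2$. This gives $2h=Np$ extra bits, and (\ref{eq:C1}) ensures that there are enough copies.

If $2\tilde m<\tilde n$, then (\ref{eq:C3}) reads $\tilde R+p\leq\tCno$. User $\tilde k$ can then append $a_k\oplus b_l$ to its message, so that user $k$ learns $b_l$. In the third block, on $\mathsf A_l$, user $k$ sends $b_l$ and user $l$ sends $c_l$. User $\tilde k$ obtains $b_l$ and hence $a_k$, while user $\tilde l$ cancels $b_l$ to obtain $c_l$.

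If $2\tilde m\geq\tilde n$, then (\ref{eq:C3}) reads $p\leq2\tilde m-\tilde R$. Consider the backward inputs $\xi$ supported on the top $\tilde m$ levels with
\begin{align*}
\bM_l\bC\xi=0,\qquad \bM_k\bD\xi\in\operatorname{Im}(\bM_k\bC).
\end{align*}
These impose at most $\operatorname{rank}(\bM_l\bC)+N\tilde R/2-\operatorname{rank}(\bM_k\bC)=N\tilde R/2$ linear conditions. The solutions thus have dimension at least $N(\tilde m-\tilde R/2)\geq h$. Let $\bK_k$ have $h$ independent solutions as its columns, so that $\bC\bK_k$ is injective. Choose $\bK'_l$ with $\bM_k\bC\bK'_l=\bM_k\bD\bK_k$.

In the second block, user $\tilde k$ sends $\bG_k\tilde W_k\oplus\bK_k(a_k\oplus b_l)\oplus\bK'_kb_k$. After removing $a_k$ and $b_k$, user $k$ holds
\begin{align*}
\bD\bG_k\tilde W_k\oplus\bC\bG_l\tilde W_l\oplus\bC\bK_la_l\oplus(\bD\bK_k\oplus\bC\bK'_l)b_l .
\end{align*}
The decoder $\bM_k$ annihilates the last three terms and returns $\tilde W_k$. User $k$ removes the first term and applies a left inverse of $\bC\bK_l$. This gives $a_l\oplus\phi_l(\tilde W_l)\oplus\psi_l(b_l)$ for fixed linear maps $\phi_l,\psi_l$.

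In the third block, on $\mathsf A_k$, user $k$ sends this vector plus $c_k$, and user $l$ sends $a_l\oplus\phi_l(\tilde W_l)$. User $\tilde l$ recovers $a_l$. Symmetrically, user $\tilde k$ recovers $a_k$ and hence $b_l$. It can then extract $c_k$ from its output $c_k\oplus\psi_l(b_l)$.

\subsection{Type III: Gain in Both Directions}

We begin with an example on five consecutive blocks.
\begin{enumerate}
\item On $\tilde{\mathsf A}_2$, user $\tilde2$ sends a bit $\tilde b$ to user 1.
\item On $\mathsf A_1$, user 1 sends $\tilde b\oplus a$ and user 2 sends $b$. User $\tilde2$ decodes $b$.
\item On $\tilde{\mathsf B}_1$, user $\tilde1$ sends its output $\tilde b\oplus a\oplus b$ plus a fresh bit $\tilde a$, and user $\tilde2$ sends $b$. User 1 decodes $\tilde a$, and user 2 learns $\tilde b\oplus a\oplus\tilde a$.
\item On $\mathsf A_2$, user 1 sends $a\oplus\tilde a$ and user 2 sends $b'\oplus\tilde b\oplus a\oplus\tilde a$. Users $\tilde1$ and $\tilde2$ decode $a$ and $b'$.
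\item On $\tilde{\mathsf A}_1$, user $\tilde1$ sends $\tilde b\oplus b$, and user 2 decodes $\tilde b$.
\end{enumerate}
The bits $b,\tilde a,b'$ make up the base, and $a,\tilde b$ are extra.

In general, a \emph{chain of depth $r\geq0$} uses one component in each of $2r+1$ consecutive blocks. It has $r$ opening steps, a \emph{pivot}, and $r$ closing steps. Let $(v_j)_{j\in\mathbb Z}$ run periodically through the nodes $1,\tilde1,2,\tilde2$, from any starting point. Call $j$ \emph{forward} if $v_j\in\{1,2\}$ and \emph{backward} otherwise. Let $x_j$ be a fresh bit of $v_j$. For forward $j$, let $z_j$ be a fresh bit of $v_{j+2}$, and for backward $j$ let $z_j=0$. Set $x_j=z_j=0$ for $j\leq0$, and put $\tau_j=\bigoplus_{i\leq j}(x_i\oplus z_i)$.

\emph{Opening steps $j=1,\dots,r$.} Node $v_j$ sends $\tau_{j-1}\oplus x_j$. If $v_j=\tilde k$, it uses $\tilde{\mathsf A}_k$. If $v_j=k$, it uses $\mathsf A_k$, on which user $l$ delivers the base bit $z_j$ to user $\tilde l$. In both cases $v_{j+1}$ receives $\tau_j$. This node already knows $\tau_{j-4}$, $x_{j-3}$, $z_{j-1}$ and $z_{j-2}$, so it can compute
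\begin{align*}
e_j=x_j\oplus x_{j-1}\oplus x_{j-2}\oplus z_j\oplus z_{j-3}.
\end{align*}

\emph{Pivot.} This step must carry its base, give $\tau_{r+1}$ and hence $e_{r+1}$ to $v_{r+2}$, and leave $x_{r+1}$ known at its destination. Any component other than a plain one will do. We choose the starting point so that $v_{r+1}$ is the sender of the input $a$ in Table~\ref{tab:comp}.
\begin{itemize}
\item On $\mathsf A_k$ or $\tilde{\mathsf A}_k$, perform an opening step with $x_{r+1}=0$.
\item On $\mathsf B_k$, do the same, and let user $l$ send a second fresh bit $b'$. User $\tilde l=v_r$ receives $b'\oplus\tau_r$ and cancels $\tau_r$, which it sent itself.
\item On $\tilde{\mathsf B}_k$, user $\tilde k$ sends $\tau_{r+1}$ and user $\tilde l$ sends $z_r$. User $k=v_r$ receives $\tau_{r-1}\oplus x_r\oplus x_{r+1}$ and decodes the base bit $x_{r+1}$.
\end{itemize}

\emph{Closing steps $j=r,\dots,1$.} Before step $j$, node $v_{j+2}$ knows $e_{j+1}$, and $x_{j+1}$ is known at its destination. The step delivers $x_j$.
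\begin{itemize}
\item Let $v_j=k$. On $\mathsf A_l$, user $k$ sends $x_{j+1}\oplus x_j\oplus z_{j-2}$, and user $l$ sends $e_{j+1}$ plus a fresh bit. User $\tilde k$ knows $x_{j+1}$ and $z_{j-2}$, so it decodes $x_j$. User $\tilde l$ receives the fresh bit plus its own bit $x_{j-1}$, so the base is carried too.
\item Let $v_j=\tilde k$. On $\tilde{\mathsf A}_l$, user $\tilde l$ sends $e_{j+1}\oplus x_{j+1}=x_j\oplus x_{j-1}\oplus z_{j+1}$. The last two bits belong to user $k$, who decodes $x_j$.
\end{itemize}

The chain delivers the extra bits $x_1,\dots,x_r$. Each forward one uses one $\mathsf A_1$ and one $\mathsf A_2$, and each backward one uses one $\tilde{\mathsf A}_1$ and one $\tilde{\mathsf A}_2$. The numbers of extra forward and backward bits are $(\lfloor\frac r2\rfloor,\lceil\frac r2\rceil)$ if the pivot is forward, and $(\lceil\frac r2\rceil,\lfloor\frac r2\rfloor)$ if it is backward. For $r\leq L-1$ the chain fits into $L$ stages, starting in block 1 or 2.

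It remains to choose the depths. Reserve $Np$ copies of each $\mathsf A_k$ and $Nq$ copies of each $\tilde{\mathsf A}_k$ for the opening and closing steps, as (\ref{eq:C1}) permits. Apart from the plain ones, exactly $N\sigma$ forward and $N\tilde\sigma$ backward components remain. Make each of them the pivot of a chain. The points $(\lfloor\frac r2\rfloor,\lceil\frac r2\rceil)$ with $0\leq r\leq L-1$ have the convex hull
\begin{align*}
\Pi=\{(x,y):\ 0\leq x\leq\mu,\ \ 0\leq y\leq\nu,\ \ 0\leq y-x\leq1\}.
\end{align*}
Let $\Pi'$ be its reflection in the diagonal. The depths can be chosen to yield exactly $(Np,Nq)$ extra bits whenever $(p,q)\in\sigma\Pi+\tilde\sigma\Pi'$.

Every edge of this Minkowski sum is parallel to $(1,0)$, $(0,1)$ or $(1,1)$. The sum is therefore cut out by the extreme values of $x$, $y$ and $x-y$ on it, and these add over the two summands. For $L\geq2$ this gives
\begin{align*}
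0\leq x\leq\mu\sigma+\nu\tilde\sigma,\qquad 0\leq y\leq\nu\sigma+\mu\tilde\sigma,\qquad -\sigma\leq x-y\leq\tilde\sigma .
\end{align*}
The point $(p,q)$ satisfies these by (\ref{eq:bal}) and (\ref{eq:new}), which proves Theorem~\ref{thm:ach}.

\begin{remark}[Role of the Pivot]
The opening and closing steps are a form of the retrospective decoding of~\cite{SCT}. There the closing phase is started by a slot that carries no fresh data. Our pivot carries its full base, and on $\mathsf B_k$ or $\tilde{\mathsf B}_k$ the base already equals the perfect-feedback rate. This is why finite chains can attain capacity exactly. $\Box$
\end{remark}

\section{Proof of Outer Bound}
\label{sec:outer}

Fix a mixed channel and a sequence of $L$-stage codes with vanishing error probability. Let $U_k=(W_k,\tilde W_k)$. A \emph{window} $J=[s,t]$ is a set of consecutive blocks, and its interior is $J^\circ=[s+1,t-1]$. Let $F_J$ be the collection of all channel inputs before block $s$. The notation $H_J$ and $I_J$ means that we condition on $F_J$ and that every signal is restricted to $J$. We use two facts repeatedly.
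\begin{itemize}
\item[(F1)] Given $F_J$, the four messages are independent. Indeed, $F_J=f$ holds if and only if each node, when fed the outputs prescribed by $f$, produces the inputs prescribed by $f$. This is a separate condition on each message.
\item[(F2)] Given $F_J$, the inputs of a node in $J$ are causal functions of its message and its outputs in $J$.
\end{itemize}

Let $P_k(J)$ be the number of private input bits of user $k$ in $J$, and let $P=P_1+P_2$. Let $E(J)$ count the forward output bits in $J$ that are reached by a private bit or by a cross link. Let $\tilde D(J)$ count the backward output bits in $J$ that are reached by a direct link. Over the whole code, $E$ and $\tilde D$ equal $N\Cno$ and $N\tCno$. The difference $E-P$ counts the outputs reached by a cross link but by no private bit. Hence
\begin{align}
\label{eq:counts}
0\leq E(J)-P(J)\leq2N(2m-n)^+,\qquad 0\leq\tilde D(J)\leq2N\tilde n .
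\end{align}

Define the forward and backward \emph{gains} of a window by
\begin{align*}
g(J)=\sum_k I_J(W_k;Y_k|\tilde W_k)-E(J),\qquad
\tilde g(J)=\sum_k I_J(\tilde W_k;\tilde Y_k|W_k)-\tilde D(J).
\end{align*}
Define its forward and backward \emph{waste} by
\begin{align*}
\omega(J)&=\sum_k\left\{P_k(J)-H_J(Y_1,Y_2|\tilde W_k,U_l)+H_J(Y_l|U_l)\right\},\\
\tilde\omega(J)&=\sum_k\left\{-H_J(\tilde Y_1,\tilde Y_2|W_k,U_l)+H_J(\tilde Y_l|U_l)\right\}.
\end{align*}
The two definitions are the same up to direction, because the backward IC has no private bits. The waste localizes in time the slack in the perfect-feedback bound of~\cite{SuhTse}.

\subsection{Proof of (\ref{eq:new})}

For a window with an odd number of blocks, let $\gamma(J)=g(J)$ if its end blocks are forward, and $\gamma(J)=\tilde g(J)$ if they are backward. Suppose that $J$ has at least three blocks. If its ends are forward, then
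\begin{align}
\label{eq:stepF}
\gamma(J)\overset{(a)}{\leq}\tilde g(J)+\tilde\omega(J)+\tilde D(J)
\overset{(b)}{\leq}\gamma(J^\circ)+\tilde\omega(J)+\tilde D(J)
\overset{(c)}{\leq}\gamma(J^\circ)+N\tilde\sigma+o(N).
\end{align}
If its ends are backward, then
\begin{align}
\label{eq:stepB}
\gamma(J)\overset{(a)}{\leq}g(J)+\omega(J)+E(J)-P(J)
\overset{(b)}{\leq}\gamma(J^\circ)+\omega(J)+E(J)-P(J)
\overset{(c)}{\leq}\gamma(J^\circ)+N\sigma+o(N).
\end{align}
In both lines, $(a)$ is Claim~\ref{cl:balance} below, $(b)$ is Claim~\ref{cl:trim}, and $(c)$ uses Claim~\ref{cl:waste} and (\ref{eq:counts}). If $J$ is a single block, step $(a)$ still applies and its right-hand side is zero, so $\gamma(J)\leq0$.

By Fano's inequality, $\gamma([1,2L-1])\geq Np-o(N)$. Likewise $\gamma([2,2L])\geq Nq-o(N)$, since the inputs in block 1 depend on $(W_1,W_2)$ only. Each of these two windows shrinks to a single block in $L-1$ steps, which alternate between (\ref{eq:stepF}) and (\ref{eq:stepB}). The first window uses (\ref{eq:stepF}) $\nu$ times and (\ref{eq:stepB}) $\mu$ times, and the second does the opposite. Dividing by $N$ and letting $N\to\infty$ gives (\ref{eq:new}).

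\subsection{Proofs of the Claims}

\begin{claim}
\label{cl:waste}
For any disjoint windows $J_1,J_2,\dots$,
\begin{align*}
\sum_i\omega(J_i)\leq2N(\Cpf-R)+o(N),\qquad \sum_i\tilde\omega(J_i)\leq2N(\tCpf-\tilde R)+o(N),
\end{align*}
where $o(N)$ depends on neither the windows nor $L$. Moreover, for every window $J$,
\begin{align}
\omega(J)&=P(J)-\sum_kI_J(W_k;Y_k|\tilde W_k)+\sum_kI_J(U_l;Y_k|\tilde W_k),\label{eq:wF}\\
\tilde\omega(J)&=\sum_kI_J(W_k;\tilde Y_l|U_l).\label{eq:wB}
\end{align}
\end{claim}
\begin{IEEEproof}
Let $\omega_k$ be the $k$-th summand of $\omega$, and let $G=(\tilde W_k,U_l)$. Suppose that we know $F_J$, $G$, and both forward outputs in the blocks of $J$ before a given one. By (F2) we can compute the backward inputs so far, and hence $X_l$ up to and including the given block. Three consequences follow by induction on the blocks, all given $(F_J,G)$.
\begin{itemize}
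\item[(i)] $(Y_1,Y_2)$ determines all inputs in $J$, because every bit of $X_k$ reaches some receiver.
\item[(ii)] $H_J(Y_k|Y_l,G)\leq P_k(J)$, because in each block $(X_l,Y_l)$ reveals $V_k$ and only the private bits of $X_k$ remain unknown.
\item[(iii)] Since $n\geq m$, in each block $(X_l,Y_k)$ reveals $X_k$. So $Y_k$ alone determines $Y_l$.
\end{itemize}

By (ii), $H_J(Y_1,Y_2|G)\leq H_J(Y_l|U_l)+P_k(J)$, so $\omega_k(J)\geq0$. Next, split $J$ into a first part $J'$ and a second part $J''$. The chain rule gives
\begin{align*}
H_J(Y_1,Y_2|G)&\overset{(a)}{=}H_{J'}(Y_1,Y_2|G)+H_{J''}(Y_1,Y_2|G),\\
H_J(Y_l|U_l)&\overset{(b)}{\geq}H_{J'}(Y_l|U_l)+H_{J''}(Y_l|U_l).
\end{align*}
Here $(a)$ holds because, by (i), the forward outputs in $J'$ are equivalent to $F_{J''}$ given $(F_J,G)$. Step $(b)$ holds because $F_{J''}$ determines $F_J$ and the outputs in $J'$. Thus $\omega_k(J)\geq\omega_k(J')+\omega_k(J'')$. Together with nonnegativity, this shows that $\sum_i\omega_k(J_i)$ is at most the value of $\omega_k$ on the whole code. There, Fano's inequality gives
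\begin{align*}
H(Y_1,Y_2|G)&\geq I(W_k;Y_k|G)\geq NR_k-o(N),\\
H(Y_l|U_l)&=H(Y_l|\tilde W_l)-I(W_l;Y_l|\tilde W_l)\leq N\max(n,m)-NR_l+o(N).
\end{align*}
Since $P_k=N(n-m)^+$ on the whole code, that value is at most $N(\Cpf-R)+o(N)$. We have not used (iii), so the same argument bounds $\tilde\omega$.

For (\ref{eq:wF}), use (iii) and regroup the terms:
\begin{align*}
\omega(J)=P(J)+\sum_k\left\{H_J(Y_k|\tilde W_k,W_k)-H_J(Y_k|\tilde W_k,U_l)\right\}.
\end{align*}
Adding and subtracting $H_J(Y_k|\tilde W_k)$ gives (\ref{eq:wF}). For (\ref{eq:wB}), the backward version of (ii) says that $H_J(\tilde Y_k|\tilde Y_l,W_k,U_l)=0$. The $k$-th summand of $\tilde\omega(J)$ is therefore $H_J(\tilde Y_l|U_l)-H_J(\tilde Y_l|W_k,U_l)$.
\end{IEEEproof}

\begin{claim}
\label{cl:balance}
For every window $J$,
\begin{align*}
g(J)\leq\tilde g(J)+\tilde\omega(J)+\tilde D(J),\qquad \tilde g(J)\leq g(J)+\omega(J)+E(J)-P(J).
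\end{align*}
\end{claim}
\begin{IEEEproof}
For the first inequality, give $V_k$ to user $\tilde k$:
\begin{align*}
I_J(W_k;Y_k|\tilde W_k)&\leq I_J(W_k;V_k|\tilde W_k)+H_J(Y_k|V_k,\tilde W_k)-H_J(Y_k|V_k,U_k)\\
&\overset{(a)}{\leq}I_J(U_k;V_k)+H_J(Y_k|V_k)-H_J(V_l|\tilde Y_k,U_k).
\end{align*}
In $(a)$ we add $\tilde Y_k$ to the conditioning of the last term. Then $X_k$ is known by (F2), so $Y_k$ is equivalent to $V_l$. Next,
\begin{align*}
I_J(U_k;V_k)&=I_J(\tilde W_k;V_k|W_k)+I_J(W_k;V_k)\\
&\overset{(b)}{\leq}I_J(\tilde W_k;\tilde Y_k|W_k)+I_J(W_k;V_k,\tilde Y_l,U_l)\\
&\overset{(c)}{\leq}I_J(\tilde W_k;\tilde Y_k|W_k)+I_J(W_k;\tilde Y_l|U_l)+H_J(V_k|\tilde Y_l,U_l),
\end{align*}
where $(b)$ uses (F2), and $(c)$ uses the chain rule and (F1). Combine the two displays and sum over $k$. The terms $H_J(V_k|\tilde Y_l,U_l)$ cancel. A bit of $Y_k$ not counted by $E$ is a bit of $V_k$, so $\sum_kH_J(Y_k|V_k)\leq E(J)$. With (\ref{eq:wB}) we obtain
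\begin{align*}
g(J)\leq\sum_kI_J(\tilde W_k;\tilde Y_k|W_k)+\tilde\omega(J),
\end{align*}
which is the first inequality.

For the second, give $\tilde X_k$ to user $l$:
\begin{align*}
I_J(\tilde W_l;\tilde Y_l|W_l)\leq I_J(U_l;\tilde X_k)+H_J(\tilde Y_l|\tilde X_k)
\overset{(d)}{\leq}I_J(U_l;Y_k|\tilde W_k)+H_J(\tilde Y_l|\tilde X_k).
\end{align*}
Step $(d)$ holds because $\tilde X_k$ is a function of $(F_J,\tilde W_k,Y_k)$, and $I_J(U_l;\tilde W_k)=0$ by (F1). The last terms sum to at most $\tilde D(J)$. Hence $\tilde g(J)\leq\sum_kI_J(U_l;Y_k|\tilde W_k)$. By (\ref{eq:wF}), this sum equals $g(J)+\omega(J)+E(J)-P(J)$.
\end{IEEEproof}

\begin{claim}
\label{cl:trim}
Let $J$ have at least three blocks. If both of its end blocks are forward, then $\tilde g(J)\leq\tilde g(J^\circ)$. If both are backward, then $g(J)\leq g(J^\circ)$.
\end{claim}
\begin{IEEEproof}
In the first case, $J$ and $J^\circ$ contain the same backward signals, so $\tilde D(J)=\tilde D(J^\circ)$. Also $F_{J^\circ}$ is a function of $(F_J,W_1,W_2)$, so (F1) gives $I(\tilde W_k;F_{J^\circ}|W_k,F_J)=0$. Therefore
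\begin{align*}
I_J(\tilde W_k;\tilde Y_k|W_k)\leq I_J(\tilde W_k;\tilde Y_k,F_{J^\circ}|W_k)=I_{J^\circ}(\tilde W_k;\tilde Y_k|W_k).
\end{align*}
The second case follows by exchanging the directions.
\end{IEEEproof}

\section{Decoding Delay}
\label{sec:delay}

Theorem~\ref{thm:stages} does not by itself rule out a stationary scheme that adapts forever and yet decodes each bit soon after it is sent. We now show that no such scheme attains the total capacity of a critical channel.

A \emph{slotted code} of length $N$ is an $N$-stage code whose $i$-th stage, or slot, is the $i$-th use of each IC. Thus the backward transmission of a slot follows the forward one, as in the examples of~\cite{SWT,SCT}. Every code in which inputs depend only on earlier slots is a slotted code. Each message bit has a release slot and a deadline no earlier than it, both fixed by the code. Its sender does not use the bit before the release slot, and its destination decodes it by the end of the deadline slot. The \emph{delay} of the bit is the deadline minus the release slot.

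Let $d^*(S)$ be the infimum of the numbers $d$ for which some sequence of slotted codes has $N\to\infty$, vanishing error probability, $R+\tilde R\to S$, and mean delay at most $d$ over all message bits.

\begin{theorem}[Delay]
\label{thm:delay}
For a critical channel, $d^*(2n)=\infty$, and for $2(n-m)\leq S<2n$,
\begin{align}
\label{eq:delay}
d^*(S)=\frac1S\max_{r=0,1,2,\dots}(r+1)\bigl\{S-2(n-m)-r(2n-S)\bigr\}.
\end{align}
In particular, $d^*(2n-\delta)\sim\frac{m^2}{2n\delta}$ as $\delta\to0$. For every other channel, all of $\mathcal C$ is achievable with the delay of every bit bounded by a constant that depends only on the channel.
\end{theorem}

\begin{IEEEproof}
For a channel that is not critical, Theorems~\ref{thm:ach}--\ref{thm:stages} give a zero-error code with finitely many stages at each vertex of $\mathcal C$. Pipelining these codes as in Section~\ref{sec:model} and time sharing proves the last statement. From now on the channel is critical, so that $E=P$, $\tilde D=0$ and $\Cpf+\tCpf=2n$.

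\emph{Converse.} Fix $r$, and add $r$ idle slots at each end of the code, which does not affect the limiting rates. Let $\Gamma_i$ be the sum of $\gamma(J)$ over all windows with $2i+1$ blocks. Then $\Gamma_0\leq0$. For $1\leq i\leq r$, steps $(a)$ and $(b)$ of (\ref{eq:stepF}) and (\ref{eq:stepB}) bound $\gamma(J)-\gamma(J^\circ)$ by $\tilde\omega(J)$ when the ends are forward, and by $\omega(J)$ when they are backward.

This waste is unchanged if the last block of $J$ is deleted, because that block has the other direction. The shortened windows have $2i$ blocks. Sorted by their first block modulo $2i$, those that start in a given direction form $i$ families of disjoint windows. Applying Claim~\ref{cl:waste} to each family gives
\begin{align*}
\Gamma_i\leq\Gamma_{i-1}+2iN(2n-S)+o(N).
\end{align*}
The $o(N)$ term also absorbs the two windows of $2i-1$ blocks that are not interiors. Hence $\Gamma_r\leq r(r+1)N(2n-S)+o(N)$.

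On the other hand, a window $J$ with $2r+1$ blocks covers $r+1$ slots of the direction of its ends. Consider the bits of that direction whose release slots and deadlines both lie among these slots. They are uniform and independent of $F_J$ and of the destination's own message. By Fano's inequality applied bit by bit, each contributes at least $1-o(1)$ to the mutual information in $\gamma(J)$. A bit of delay $d'$ is counted in this way by $(r+1-d')^+$ windows. If the mean delay is at most $d$, then
\begin{align*}
\Gamma_r\geq NS(r+1-d)-2N(r+1)(n-m)-o(N).
\end{align*}
Comparing the two bounds on $\Gamma_r$ gives $Sd\geq(r+1)\{S-2(n-m)-r(2n-S)\}$. At $S=2n$, the right-hand side is unbounded in $r$.

\emph{Achievability.} Take $m$ chains of depth $r$ and their $m$ mirror images. Together with the plain components, they fill $2r+1$ consecutive blocks. Place such groups one after another. In each chain $x_j$ has delay $r+1-j$, and all base bits have delay zero. The total rate and the total delay per slot are
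\begin{align*}
S_r=2n-\frac{2m}{2r+1},\qquad T_r=\frac{2m\,r(r+1)}{2r+1}.
\end{align*}
The line $T=(r+1)\{S-2(n-m)-r(2n-S)\}$ passes through both $(S_r,T_r)$ and $(S_{r+1},T_{r+1})$. Time sharing between consecutive depths therefore attains (\ref{eq:delay}).
\end{IEEEproof}

\section{Discussion}

\subsection{Stages Made of Whole Channel Uses}

One may insist that all components of a channel use belong to the same block. This only restricts the codes, so Theorem~\ref{thm:outer} remains valid. Types I and II already meet the restriction, with $N/2$ uses in each outer block. Type III meets it when $2m\leq n$ and $\tilde n=0$. The chains then use only components of types $\mathsf A$ and $\tilde{\mathsf A}$, and after adding mirror images and scaling $N$ they fill whole uses in each block.

Theorem~\ref{thm:cap} therefore holds under the restriction for these channels and for all channels that are not mixed. So do parts 1) and 3) of Theorem~\ref{thm:stages}. For the remaining mixed channels we do not determine the restricted region. Theorem~\ref{thm:delay} concerns slotted codes and is unaffected.

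\subsection{What Limits the Gain}

The quantities $\sigma$ and $\tilde\sigma$ enter the two proofs in different ways. In the scheme they count the components available as pivots, and each pivot supports at most $L-1$ extra bits. In the converse they bound the difference between the two gains in any window. Their agreement shows that nonlinear codes do no better than chains. At the capacity point of a critical channel no pivots are left, and the two gains must agree in every window. This is why the limit taken in~\cite{SCT} cannot be avoided there.

\section{Conclusion}

We characterized the forward and backward sum rates of the symmetric two-way ADT IC for every number $L\geq2$ of stages, with components scheduled separately. The four-message example of Suh, Wang and Tse turns out to be extremal. It generates the only channels of the model whose capacity needs unboundedly many stages and unbounded delay, and for these we found both tradeoffs exactly. It would be of interest to carry the window argument over to asymmetric and Gaussian channels, and to two-way function computation~\cite{ShinSuh}.

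\appendix[Linear Nonfeedback Codes]

We recall why the Han-Kobayashi scheme of~\cite{BT} attains $\Cno$ with linear maps and zero error. Each user sends a private stream of rate $(n-m)^+$ on its private levels, and a common stream of rate $c=\Cno/2-(n-m)^+\geq0$ on its top $m$ levels. Over two uses these rates give integer numbers of symbols.

At a receiver, the own private stream can reach the bottom $(n-m)^+$ levels, the own common stream the next $\min(n,m)$ levels, and the other common stream the bottom $m$ levels. The three terms defining $\Cno$ give
\begin{align*}
2c+(n-m)^+\leq\max(n,m),\qquad c\leq\min(n,m),\qquad c+(n-m)^+\leq\max(n-m,m).
\end{align*}
So every set of streams can reach at least as many levels as it has symbols. By Hall's theorem, some choice of precoders makes the map from the three streams to this receiver injective.

For each receiver, some maximal minor of this map is thus a nonzero polynomial in the precoder entries. Over a large field $\mathbb F_{2^T}$, realized by grouping $T$ uses, both minors can be made nonzero at once. The resulting code is linear over $\mathbb F_2$ and has zero error. Smaller rational rates follow by repeating it and dropping message bits.

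\end{document}
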